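# Adversarially Robust Conformal Prediction When the Model Sees the Attacked Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly smoothed conformal prediction (RSCP) withstands a perturbation of norm $\delta$ by raising its threshold by $\delta/\sigma$, where $\sigma$ is the smoothing level. Its proof needs each score to depend on one input only. Graph networks and test-time adaptation violate this, because they process the $n$ calibration inputs and $m$ test inputs together. If all test inputs are attacked in concert, existing black-box certificates must use the joint radius $\sqrt m\,\delta$. We show that the single-point radius remains asymptotically sufficient, for every model and every attack, if and only if $m=o(n)$. The bounds are finite-sample, dimension-free, and assume no locality or stability. For the variant that uses one noisy forward pass, coordination costs $\Theta(m/n)$ in coverage for large samples with a small ratio $m/n$. When $m/n$ is large, the attacker can send the model a coded message that drives the coverage of RSCP to zero under any fixed inflation.

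## 1 Introduction

Many classifiers look at their inputs jointly. A graph network passes messages between nodes, and a test-time adaptation method updates itself on the unlabeled batch. Conformal prediction remains valid for such models if calibration and test inputs are treated symmetrically (Huang et al., 2023; Gazin et al., 2024), and adaptation can shrink the sets (Bozorgtabar et al., 2026). However, a perturbation of one input can then change the output on every other input (Wu et al., 2023).

Gendler et al. (2022) made conformal prediction robust for models that treat inputs separately. They smooth the score with Gaussian noise of scale $\sigma$, apply $\Phi^{-1}$, and raise the calibrated threshold by

$$r=\delta/\sigma .$$

For a joint model, $m$ perturbations of norm $\delta$ form one perturbation of norm $\sqrt m\,\delta$, which also moves the calibration scores. The Lipschitz argument then calls for an inflation of $2\sqrt m\,r$. We ask whether this growth is real: *how many attacked points can the model see before the single-point correction stops working?*

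We make two contributions. (i) In Section 3 we prove that the single-point correction, with an arbitrarily small slack, loses a vanishing amount of coverage as $m/n\to0$, however large $m$ is. (ii) In Section 5 we show that no fixed correction works when $m/n$ stays bounded away from zero. All proofs are in Section S1.

## 2 Conformal Prediction with Joint Scores

Fix a pool of $N=n+m$ labeled points $(x_i,y_i)$ with $x_i\in\mathbb R^d$, and write $\mathbf x=(x_1,\dots,x_N)$. A *joint score* is any family of measurable functions $S_i(\mathbf x,y)\in[0,1]$, $i=1,\dots,N$. The test set $A$ is a uniformly random $m$-subset of the indices, and the other $n$ points are used for calibration. The score functions are not told $A$. Exchangeable data with a permutation-equivariant model reduce to this setting by conditioning on the pool.

The attacker knows the pool, the labels, the scores and $A$, but not the smoothing noise. It presents $\tilde{\mathbf x}=\mathbf x+\epsilon(A)$, where

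$$\|\epsilon_i(A)\|_2\le\delta\ \text{ for } i\in A,\qquad \epsilon_i(A)=0\ \text{ for } i\notin A. \tag{1}$$

Each $\epsilon_i$ may depend on all of $A$. Randomized attacks are covered by conditioning on their seed.

Let $i^*$ be uniform on $A$. The *coverage* of sets $(\mathcal C_i)_{i\in A}$ is $\mathbb P[y_{i^*}\in\mathcal C_{i^*}]$. For $\alpha\in(0,1)$, put $\ell=\lceil(1-\alpha)(n+1)\rceil$. The *conformal quantile* of $n$ numbers is their $\ell$th smallest, or $+\infty$ if $\ell>n$.

Throughout, $r=\delta/\sigma>0$ and

$$T(p)=\Phi(\Phi^{-1}(p)+r),$$

with $T(0)=0$ and $T(p)=1$ for $p\ge1$. We use the following known fact (Cohen et al., 2019; Salman et al., 2019, Lemma 2). If $G$ is standard Gaussian, $f$ takes values in $[0,1]$ and $\|\xi\|_2\le r$, then

$$\mathbb E f(\xi+G)\le T(\mathbb E f(G)). \tag{2}$$

## 3 Randomly Smoothed Conformal Prediction for Batches

### 3.1 Calibration inside the attacked batch

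The procedure smooths the whole pool and computes the calibration scores in the presence of the attacked points.

> **Algorithm 1: RSCP for a batch**
>
> **Input:** the observed pool $\tilde{\mathbf x}$, the calibration labels, and a slack $\gamma\ge0$.
>
> 1. Compute $\bar S_i(y)=\mathbb E\,S_i(\tilde{\mathbf x}+\sigma G,y)$, with $G$ standard Gaussian in $\mathbb R^{Nd}$.
> 2. Let $\bar Q$ be the conformal quantile of $\{\bar S_j(y_j)\}_{j\notin A}$.
>
> **Output:** $\mathcal C_i^\gamma=\{y:\bar S_i(y)\le T(\bar Q+\gamma)\}$ for $i\in A$.

For $\gamma=0$ this is the rule of Gendler et al. (2022), written on the probability scale. Some slack is necessary, even for a model that only subtracts the batch mean. Take $d=1$, $\mathbf x=0$ and $S_i(\mathbf z,y_i)=\mathbb I\{z_i>N^{-1}\sum_jz_j\}$, and move every test point by $+\delta$. After applying $\Phi^{-1}$, each test score exceeds each calibration score by $r/\sqrt{1-1/N}>r$. The coverage with $\gamma=0$ is therefore zero whenever $\ell\le n$.

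A small slack repairs this for every model.

**Theorem 1.** *There is a constant $C_r$, depending only on $r$, such that for all $n,m,d,\alpha$, every joint score, every attack satisfying (1), and every $\gamma\in(0,1)$,*

$$\mathbb P[y_{i^*}\in\mathcal C^\gamma_{i^*}]\ \ge\ 1-\alpha-\frac{C_r}{\gamma}\Big(\frac mn\Big)^{1/8}.$$

With $\gamma=(m/n)^{1/16}$, both the slack and the loss vanish as $m/n\to0$. Individual scores are not stable here, since each can move by $\sqrt m\,r$ on the $\Phi^{-1}$ scale. The attacker just cannot direct these movements at the test points more than at the calibration points.

### 3.2 A single forward pass

Zargarbashi et al. (2025) avoid the expectation by running vanilla conformal prediction on one noisy copy of the data. In our setting, draw $G$ once, let $Q$ be the conformal quantile of $\{S_j(\tilde{\mathbf x}+\sigma G,y_j)\}_{j\notin A}$, and return

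$$\mathcal C_i^{\rm one}=\{y:S_i(\tilde{\mathbf x}+\sigma G,y)\le Q\}.$$

For scores that depend on one input, they prove coverage at least $1-T(\alpha)$. This guarantee also survives coordination.

**Theorem 2.** *If $n/m\ge e^{1+4r^2}$, then for every joint score and every attack satisfying (1),*

$$\mathbb P[y_{i^*}\in\mathcal C^{\rm one}_{i^*}]\ \ge\ 1-T\Big(\alpha+\frac{2m}n\Big)-\frac{18(1+1/r)(e^{2r^2}-1)}{\Phi(-r)}\cdot\frac mn .$$

Take $r=1/2$, $\alpha=0.1$ and $m=100$. The joint-radius certificate gives coverage $\Phi(\Phi^{-1}(0.9)-5)\approx10^{-4}$ for every $n$. Theorem 2 gives more than $0.66$ at $n=10^5$, and its bound tends to the single-point value $0.78$.

Both theorems rest on one observation. To hurt point $i$ by more than its own perturbation allows, the attacker must use the *other* points to tell the model that $i$ is a test point. But it can transmit only from test positions, and the model does not know where these are. The other points then carry only $O_r(m/n)$ nats about each test point (Proposition 1 in Section S1).

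## 4 Related Work

### 4.1 Robust conformal prediction

Later work on RSCP accounts for Monte Carlo error (Yan et al., 2024), tightens the score bounds (Zargarbashi et al., 2024; Zargarbashi & Bojchevski, 2025), and reduces inference to one pass (Zargarbashi et al., 2025). These methods certify a ball around the input of the score function. When that input is the pool, the ball must have radius $\sqrt m\,\delta$. Gazin et al. (2024) analyze joint scores without an attacker. To our knowledge, Theorems 1 and 2 are the first guarantees for arbitrary joint scores that recover the single-point certificates for growing $m$.

### 4.2 Collective certificates and information theory

The collective certificates of Schuchardt et al. (2021; 2023) bound how many predictions one attack can change by exploiting the locality of the model. We use the randomness of the split instead.

Bounds based on total mutual information (Russo & Zou, 2016) leave a constant loss here, because even an uncoordinated attack leaks order $m$ nats about $A$. Our problem is closer to state amplification (Kim et al., 2008), with $A$ as a channel state known to the sender.

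The proofs borrow several techniques. Lemma 2 uses the telescoping argument from the converse of Gel'fand & Pinsker (1980). Lemma 3 compares channels through $\chi^2$, as in Makur & Polyanskiy (2018). Proposition 1 combines comparison with an erasure channel (Polyanskiy & Wu, 2017) with an area argument (Ashikhmin et al., 2004). Step 1 in the proof of Theorem 1 is an increment argument in the spirit of Tao (2006).

## 5 Coordinated Attacks

When the batch is a constant fraction of the pool, the attacker can transmit at a positive rate. Write $\mathrm{kl}$ for the binary Kullback–Leibler divergence.

**Theorem 3.** *Let $n\to\infty$ and $m/N\to\pi\in(0,1]$. There is $c=c(r,\alpha)>0$ such that the following hold, already for $d=1$.*

*(a) Suppose that $\beta\in(\alpha,1]$ satisfies, for some $q\in(0,1)$,*

$$\pi\,\mathrm{kl}(\beta\|q)+(1-\pi)\,\mathrm{kl}(\alpha\|q)<R_\pi:=\frac{r^2\pi^2}{2(1+r^2\pi)}. \tag{3}$$

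*Then there are scores and attacks such that, for all fixed $\gamma\in[0,1)$ and $M<\infty$, the sets $\{y:\Phi^{-1}(\bar S_i(y))\le\Phi^{-1}(\bar Q+\gamma)+M\}$ have coverage at most $1-\beta+o(1)$. One can always take $\beta=\alpha+c\sqrt\pi$, and one can take $\beta=1$ if $\pi$ is close enough to $1$.*

*(b) There are scores and attacks for which $\mathcal C^{\rm one}$ has coverage at most $1-T(\alpha)-c\pi+o(1)$.*

Part (b) shows that the order $m/n$ in Theorem 2 cannot be improved. Passing to subsequences, the three theorems answer our question.

**Corollary 1.** *Fix $r$, $\alpha$ and $\gamma\in(0,1)$, and let $n\to\infty$. The worst-case coverage of Algorithm 1 is at least $1-\alpha-o(1)$ if and only if $m=o(n)$. The same equivalence holds for $\mathcal C^{\rm one}$ with $1-T(\alpha)$ in place of $1-\alpha$.*

Consider $r=1/2$ and $\alpha=0.1$, the values used by Gendler et al. (2022). If $m=n$, then (3) holds with $\beta=0.28$ and $q=0.19$, so no fixed inflation guarantees more than 72% coverage. If $m=50n$, it holds with $\beta=1$ and $q=0.98$, so the coverage can tend to zero.

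## 6 Conclusions and Future Work

The cost of showing a model an attacked batch is governed by $m/n$. A long test stream can therefore be processed jointly, at asymptotically no loss of certified coverage, by splitting it at random into batches that are small relative to the calibration set.

Some questions remain. The worst-case loss of Algorithm 1 lies between orders $(m/n)^{1/2}$ and $(m/n)^{1/8}$, and we have not determined the exponent. Our constants are large. Theorem 1, like the original RSCP guarantee, concerns exact expectations, whereas Theorem 2 applies to the procedure as implemented.

## 7 Ethics Statement

The guarantees require clean calibration inputs and a random split that is hidden from the model. The models in Theorem 3 are built to cooperate with the attacker. They limit black-box certificates and need not resemble trained networks.

## 8 Reproducibility Statement

We report no experiments. All numerical values are evaluations of the displayed formulas.

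---

# Supplementary Material

## S1 Supplementary Proofs

Put $f_i(z)=S_i(\mathbf x+\sigma z,y_i)$. The noisy true-label scores are then $f_i(Z)$, with $Z=\epsilon(A)/\sigma+G$. In Theorems 1 and 2 we may assume $\ell\le n$, since otherwise every label is included. Note that $N-\ell\le\alpha n+m$.

We write $\Gamma$ for the standard Gaussian law in any dimension, and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $H$ is a metric, $\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}$.

**Blocks.** Let $k=\lfloor N/m\rfloor$, so that $mk>n$. Generate $A$ by drawing uniformly random disjoint blocks $B_1,\dots,B_m$ of size $k$, and then independent uniform $J_b\in B_b$. The set $A=\{J_1,\dots,J_m\}$ is uniform. In Sections S1.1–S1.3 we condition on the blocks. Put $J=(J_b)_b$ and $B=\bigcup_bB_b$. Let $i^\circ$ be uniform on $B$ and independent of everything else.

**Looks.** A *look of radius $s$* is a vector $Z=\xi(J)+G$, where $\xi_i(J)=0$ for $i\notin A$ and $\|\xi_i(J)\|_2\le s$. The dimension of the $\xi_i$ is arbitrary. Two looks with the same $\xi$ and independent noise form one look of radius $\sqrt2s$. *Side information* is any variable $W$ such that the noise in the looks under discussion is independent of $(J,W)$.

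We write $Z_{[b]}$ for the coordinates in block $b$, $Z_{[-b]}$ for those outside it, and $Z_{-i}$ for all coordinates except $i$. Coordinates outside $B$ are independent noise and affect none of the divergences below. Finally, $\kappa_s=e^{s^2}-1$.

### S1.1 What the other points reveal

**Lemma 1.** *Let $Z$ be a look of radius $s$, with $\log k\ge1+2s^2$. If $G_{[b]}$ is independent of $(J,U)$, then*

$$\mathbb E\,\mathrm{KL}(P_{Z_{[b]}|U}\|\Gamma)\le\tfrac12I(J_b;U)+e\kappa_s/k .$$

*Proof.* Condition on $U$ and put $q_j=\mathbb P[J_b=j\mid U]$. The density of $Z_{[b]}$ with respect to $\Gamma$ is $\sum_jq_jL_j$, where $L_j$ is a mixture of functions $\exp(\langle\xi,z_j\rangle-\|\xi\|^2/2)$ with $\|\xi\|\le s$. Hence $\mathbb E_\Gamma L_j=1$, $\mathbb E_\Gamma L_j^2\le e^{s^2}$, and $\mathbb E_\Gamma L_jL_l=1$ for $l\ne j$. Jensen's inequality under each law $L_j\,d\Gamma$ gives

$$\mathrm{KL}(P_{Z_{[b]}|U}\|\Gamma)=\sum_jq_j\,\mathbb E_\Gamma\Big[L_j\log\sum_lq_lL_l\Big]\le\sum_jq_j\log(1+\kappa_sq_j).$$

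For $0<x\le k$ we have

$$\log(1+\kappa_sx/k)\le e\kappa_s/k+\tfrac12(\log x-1)_+ .$$

This is immediate for $x\le e$, and at $x=k$ it follows from the assumption on $k$. In between, the left side is convex in $\log x$ and the right side is affine.

Apply this with $x_j=kq_j$. Since $x(\log x-1)_+\le x\log x-x+1$, we get $\sum_jq_j(\log x_j-1)_+\le\sum_jq_j\log(kq_j)$. The expectation of the last sum is $I(J_b;U)$. ∎

**Lemma 2.** *Under the same assumption on $Z$ and $k$, for any side information $W$ and any ordering of the blocks,*

$$\mathbb E\,\mathrm{KL}(P_{Z|W}\|\Gamma)+\tfrac12\sum_bI(J_b;W,Z_{[<b]})\le I(J;W)+em\kappa_s/k .$$

*Proof.* Let $\Psi_b$ be the divergence of the law of $(W,Z_{[\le b]},J_{>b})$ from $P_W\otimes\Gamma\otimes\mathrm{Unif}$. Then $\Psi_0=I(J;W)$ and $\Psi_m=\mathbb E\,\mathrm{KL}(P_{Z|W}\|\Gamma)$.

Put $U_b=(W,Z_{[<b]},J_{>b})$. The quantity $\Psi_b$ concerns $(U_b,Z_{[b]})$, while $\Psi_{b-1}$ concerns $(U_b,J_b)$. By the chain rule and Lemma 1,

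$$\Psi_b-\Psi_{b-1}=\mathbb E\,\mathrm{KL}(P_{Z_{[b]}|U_b}\|\Gamma)-I(J_b;U_b)\le e\kappa_s/k-\tfrac12I(J_b;U_b).$$

Sum over $b$ and use $I(J_b;U_b)\ge I(J_b;W,Z_{[<b]})$. ∎

Lemma 2 controls what the *earlier* blocks reveal about $J_b$. To control all other blocks, we trade one look at every block for two looks at a random subset of them.

**Lemma 3.** *Let $Z,Z'$ be looks of radius $s$ with the same $\xi$ and independent noise. If their noise in block $a$ is independent of $(J,U)$, then*

$$I(J_b;Z_{[a]}\mid U)\le\Phi(s)\,I(J_b;Z_{[a]},Z'_{[a]}\mid U).$$

*Proof.* The vector $\xi_{[a]}$ takes finitely many values, all of norm at most $s$. For a law $\nu$ on these values, let $\nu_1$ and $\nu_2$ be the resulting laws of one noisy copy $Y$ and of two noisy copies $(Y,Y')$.

The operator $g\mapsto\mathbb E[g(Y')\mid Y]$ on $L^2(\nu_1)$ is self-adjoint, has finite rank, and has bounded functions as its range. Any two of the Gaussians involved are within total variation $2\Phi(s)-1$, so the operator multiplies the oscillation $\sup g-\inf g$ by at most this factor. Its eigenvalues on mean-zero functions are therefore at most $2\Phi(s)-1$. This gives

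$$\mathrm{Var}(g(Y)+g(Y'))\le4\Phi(s)\,\mathrm{Var}\,g(Y).$$

Insert $h=g(y)+g(y')$ in the formula $\chi^2(P\|P')=\sup_h(Ph-P'h)^2/\mathrm{Var}_{P'}h$. We obtain $\chi^2(\mu_1\|\nu_1)\le\Phi(s)\chi^2(\mu_2\|\nu_2)$ for all input laws $\mu,\nu$. The identity

$$\mathrm{KL}(P\|P')=\int_0^1\chi^2\big(P\,\|\,(1-t)P+tP'\big)\frac{dt}t$$

transfers this inequality to KL. Take $\mu$ and $\nu$ to be the laws of $\xi_{[a]}$ given $(J_b,U)$ and given $U$, and average. ∎

**Proposition 1.** *Let $Z$ be a look of radius $s$, with $\log k\ge1+4s^2$, and let $W$ be side information. Let $P^*$ be the law of $(i^*,W,Z_{-i^*})$ and $P^\circ$ the law of $(i^\circ,W,Z_{-i^\circ})$. Then*

$$H^2(P^*,P^\circ)\le\frac1{\Phi(-s)}\left(\frac{6\,I(J;W)}m+\frac{18(e^{2s^2}-1)}k\right).$$

*Proof.* Put $\bar I=m^{-1}\sum_bI(J_b;W,Z_{[-b]})$ and $\theta=\Phi(s)$, and let $Z'$ be a second look. Let $D_t$ contain each block other than $b$ independently with probability $t$, and define

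$$\psi_b(t)=\mathbb E_{D_t}\,I(J_b;W,Z_{[D_t]},Z'_{[D_t]}).$$

This function is nondecreasing in $t$. If $U$ consists of $W$ and observations of blocks other than $a$, Lemma 3 gives

$$I(J_b;U,Z_{[a]})\le(1-\theta)I(J_b;U)+\theta I(J_b;U,Z_{[a]},Z'_{[a]}).$$

Applying this to each $a\ne b$ in turn yields

$$I(J_b;W,Z_{[-b]})\le\psi_b(\theta)\le\frac1{1-\theta}\int_0^1\psi_b(t)\,dt .$$

Order the blocks by independent uniform times in $[0,1]$. Given that block $b$ has time $t$, its predecessors are distributed as $D_t$. Applying Lemma 2 to the look $(Z,Z')$ and averaging over the order therefore gives

$$\bar I\le\frac2{\Phi(-s)}\left(\frac{I(J;W)}m+\frac{e(e^{2s^2}-1)}k\right). \tag{4}$$

Let $P^{\rm mid}$ be obtained from $P^\circ$ by replacing the remaining coordinates in the block of $i^\circ$ with fresh noise. Under $P^*$, the index is also uniform on $B$, and the rest of its block is already independent noise. Hence $\mathrm{KL}(P^*\|P^{\rm mid})=\bar I$. Lemma 1 with $U=(W,Z_{[-b]})$ gives $\mathrm{KL}(P^\circ\|P^{\rm mid})\le\bar I/2+e\kappa_s/k$. By the triangle inequality,

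$$H^2(P^*,P^\circ)\le3\bar I+2e\kappa_s/k .$$

Substitute (4), and use $2\kappa_s\le e^{2s^2}-1$, $\Phi(-s)\le1/2$ and $6.5e<18$. ∎

### S1.2 Proof of Theorem 1

Constants $C$ depend only on $r$. Since $1/k<m/n$, it suffices to bound the miscoverage by $\alpha+Ck^{-1/8}/\gamma$. We may assume $\log k\ge1+8r^2$, since otherwise this bound is trivial for large $C$.

Let $\varphi_i(z_{-i})$ be the mean of $f_i$ when coordinate $i$ is replaced by fresh standard noise. Define

$$p_i=\mathbb E[f_i(Z)\mid J],\qquad c_i=\mathbb E[\varphi_i(Z_{-i})\mid J].$$

Thus $p_i=\bar S_i(y_i)$, and $c_i$ is the same score with only the $i$th perturbation removed. For $i\notin A$ we have $c_i=p_i$. For all $i$, (2) gives $p_i\le T(c_i)$. Therefore

$$y_{i^*}\notin\mathcal C^\gamma_{i^*}\ \Longrightarrow\ c_{i^*}>\bar Q+\gamma. \tag{5}$$

We will approximate $c$ by a vector that carries little information about $J$. We use the norm $\|v\|^2=|B|^{-1}\sum_{i\in B}v_i^2$ and its inner product.

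**Step 1: compressing the scores.** Let $Z'$ be a second look. Lemma 2, applied to $(Z,Z')$ without side information, gives

$$I(Z;Z')\le\mathrm{KL}(P_{Z,Z'}\|\Gamma\otimes\Gamma)\le\Delta:=em(e^{2r^2}-1)/k .$$

Put $\tau=m/\sqrt k$. For a random vector $V$ jointly distributed with $Z$, define

$$\mathcal F(V)=\mathbb E\big\|\mathbb E[f(Z)\mid V]\big\|^2-I(V;Z)/\tau .$$

We have $\mathcal F\le1$, and $\mathcal F\ge0$ for constant $V$. Choose $V$ with $\mathcal F(V)\ge\max\{0,\sup\mathcal F-\Delta/\tau\}$, and generate it from $Z$ with fresh randomness. Then $I(J;V)\le I(Z;V)\le\tau$. Write $\bar f(V)=\mathbb E[f(Z)\mid V]$.

The pair $(V,Z')$ is also a competitor for $\mathcal F$. Since $V-Z-Z'$ is a Markov chain, $I(Z;Z'\mid V)\le\Delta$. By Pythagoras,

$$\mathbb E\big\|\mathbb E[f(Z)\mid V,Z']-\bar f(V)\big\|^2=\mathcal F(V,Z')-\mathcal F(V)+\frac{I(Z;Z'\mid V)}\tau\le\frac{2\Delta}\tau .$$

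Generate $V'$ from $Z'$ in the same way, and put $u=\mathbb E[\bar f(V)\mid J]$. The pairs $(Z,V)$ and $(Z',V')$ are i.i.d. given $J$, so

$$\mathbb E\|p-u\|^2=\mathbb E\big\langle f(Z)-\bar f(V),\,f(Z')-\bar f(V')\big\rangle .$$

Conditioning on $(V,Z',V')$ replaces $f(Z)$ by $\mathbb E[f(Z)\mid V,Z']$. The second factor has norm at most $1$, so Cauchy–Schwarz gives

$$\mathbb E\|p-u\|^2\le\sqrt{2\Delta/\tau}\le Ck^{-1/4}.$$

Since $c=p$ outside $A$ and $\mathbb P[i^\circ\in A]=1/k$, we get $\mathbb E(c_{i^\circ}-u_{i^\circ})^2\le Ck^{-1/4}$.

**Step 2: passing to the test points.** Take looks $Z^1,Z^2$ and copies $V^3,V^4$ of $V$, all independent given $J$. Set

$$h_i=\big(\varphi_i(Z^1_{-i})-\bar f_i(V^3)\big)\big(\varphi_i(Z^2_{-i})-\bar f_i(V^4)\big)\in[-1,1].$$

Then $\mathbb E[h_i\mid J]=(c_i-u_i)^2$. Apply Proposition 1 to the look $(Z^1,Z^2)$ with $W=(V^3,V^4)$. Conditional independence gives $I(J;W)\le2\tau$, so $|\mathbb Eh_{i^*}-\mathbb Eh_{i^\circ}|\le Ck^{-1/4}$. Hence $\mathbb E(c_{i^*}-u_{i^*})^2\le Ck^{-1/4}$ as well.

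**Step 3: comparing ranks.** Let $\hat u$ be the average of $K=\lceil k^{1/4}\rceil$ copies of $\bar f(V)$ that are independent given $J$. Given $J$, the coordinate $\hat u_i$ has mean $u_i$ and variance at most $1/K$. Thus

$$\mathbb E(c_{i^*}-\hat u_{i^*})^2+\mathbb E(c_{i^\circ}-\hat u_{i^\circ})^2\le Ck^{-1/4}. \tag{6}$$

Also $I(J;\hat u)\le K\tau\le2mk^{-1/4}$. By Proposition 1 with $W=\hat u$, the laws of $(i^*,\hat u)$ and $(i^\circ,\hat u)$ are within total variation $Ck^{-1/8}$.

Call $i$ *bad* if $|c_i-\hat u_i|>\gamma/2$. Put $t=C'k^{-1/8}/\gamma$ with $C'$ large enough. We may assume $t\le1$. By (6), each of $i^*$ and $i^\circ$ is bad with probability at most $t^2$. By Markov's inequality, outside an event of probability $t^2+t$, the index $i^*$ is good and at most a fraction $t$ of $B$ is bad.

Suppose that this holds and that $i^*$ is not covered. By (5), every good $j$ with $\hat u_j\ge\hat u_{i^*}$ has $c_j\ge c_{i^*}-\gamma>\bar Q$. At most $N-\ell\le\alpha n+m$ indices have $c_j>\bar Q$. Therefore

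$$\frac1{|B|}\#\{j\in B:\hat u_j\ge\hat u_{i^*}\}\le\alpha+\frac1k+t .$$

With $i^\circ$ in place of $i^*$, this event has probability at most $\alpha+1/k+t$, because $i^\circ$ is uniform and independent of $\hat u$. The miscoverage is thus at most $\alpha+1/k+3t+Ck^{-1/8}$. ∎

### S1.3 Proof of Theorem 2

A total variation bound would lose $\sqrt{m/n}$. The next lemma shows that the loss is quadratic in $H$.

**Lemma 4.** *Let $P^*\ll P^\circ$, and let $a$ be a $[0,1]$-valued function with $\mathbb E^\circ a\le a_0\in(0,1)$. Then*

$$\mathbb E^*T(a)\le T(a_0)+(1+1/r)H^2(P^*,P^\circ).$$

*Proof.* The function $T$ is concave, with $T'(a)=\exp(-r\Phi^{-1}(a)-r^2/2)$. Put $\lambda=T'(a_0)$ and $g(x)=\max_{a\in[0,1]}\{xT(a)-\lambda a\}$. For $x>0$ the maximizer has $\Phi^{-1}(a)=\Phi^{-1}(a_0)+r^{-1}\log x$, so

$$g'(x)=\Phi\big(\Phi^{-1}(a_0)+r+r^{-1}\log x\big).$$

With $v=|\log x|$, it follows that

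$$|g'(x)-g'(1)|\le\min\Big\{1,\frac v{2r}\Big\}\le\Big(1+\frac1r\Big)\frac v{2+v}\le\Big(1+\frac1r\Big)|1-x^{-1/2}| .$$

Integrating gives $g(x)\le g(1)+g'(1)(x-1)+(1+1/r)(\sqrt x-1)^2$ for all $x\ge0$. Taking $x=dP^*/dP^\circ$,

$$\mathbb E^*T(a)-\lambda\,\mathbb E^\circ a\le\mathbb E^\circ g(x)\le T(a_0)-\lambda a_0+(1+1/r)H^2(P^*,P^\circ).$$

The claim follows because $\lambda>0$. ∎

*Proof of Theorem 2.* We may assume $a_0:=\alpha+2m/n<1$. Let $F_i(z)$ indicate that $f_i(z)$ exceeds the $\ell$th smallest of all $N$ values $f_j(z)$. These functions do not depend on $A$, and $\sum_iF_i\le N-\ell$. The pooled order statistic is at most $Q$, so an uncovered test point has $F_i(Z)=1$.

Let $a(i,z_{-i})$ be the mean of $F_i$ when coordinate $i$ is replaced by fresh standard noise. Apply (2) conditionally on $(J,i^*,Z_{-i^*})$. This bounds the miscoverage by $\mathbb E\,T(a(i^*,Z_{-i^*}))$.

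For $i\notin A$, we have $\mathbb E[a(i,Z_{-i})\mid J]=\mathbb E[F_i(Z)\mid J]$. Bounding the other $m$ terms by $1$ gives

$$\mathbb E\,a(i^\circ,Z_{-i^\circ})\le\frac{N-\ell+m}{mk}\le a_0 .$$

The law $P^*$ arises from $P^\circ$ by conditioning on $i^\circ\in A$, so $P^*\ll P^\circ$. Apply Lemma 4, then Proposition 1 with $s=r$ and constant $W$, and use $k>n/m$. ∎

### S1.4 Proof of Theorem 3

**The code.** Fix $a,b\in[0,1]$, $q\in(0,1)$ and $R$ with

$$\pi\,\mathrm{kl}(b\|q)+(1-\pi)\,\mathrm{kl}(a\|q)<R<R_\pi .$$

Draw $\lceil e^{NR}\rceil$ independent codewords $(F_w,u_w)$. The *marks* $F_w\in\{0,1\}^N$ are i.i.d. Bernoulli$(q)$. The *signs* $u_w\in\{\pm1\}^N$ are uniform and independent of the marks.

The attacker picks the first $w$ with exactly $\lfloor bm\rfloor$ marks in $A$ and $\lfloor an\rfloor$ marks outside $A$, or $w=1$ if there is none. By Stirling's formula, each codeword qualifies with probability

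$$\exp\big(-N[\pi\,\mathrm{kl}(b\|q)+(1-\pi)\,\mathrm{kl}(a\|q)+o(1)]\big),$$

so some codeword qualifies with probability tending to $1$. The attacker sets $\epsilon_i=\delta u_{w,i}$ for $i\in A$.

The model decodes $\hat w(z)=\arg\max_{w'}z\cdot u_{w'}$. Since $w$ is independent of the signs and the noise,

$$Z\cdot u_w/N\to r\pi,\qquad\|Z\|_2^2/N\to1+r^2\pi$$

in probability. Given $(w,u_w,Z)$, the other sign vectors are uniform. On an event of probability tending to $1$, Hoeffding's inequality bounds the chance that a given one of them does at least as well as $u_w$ by

$$\exp\big(-(Z\cdot u_w)^2/(2\|Z\|_2^2)\big)=e^{-N(R_\pi+o(1))}.$$

A union bound gives $\mathbb P[\hat w\ne w]\to0$. By averaging, we can fix deterministic codebooks for which both failure probabilities tend to zero.

**Part (a).** Take $b=\beta$, and take $a<\alpha$ close enough to $\alpha$ that (3) still holds with $a$ in place of $\alpha$. Set $f_i(z)=F_{\hat w(z),i}$ and $\eta=\mathbb P[\hat w\ne w\mid A]$. Then $\eta\to0$ in probability, and $|\bar S_i(y_i)-F_{w,i}|\le\eta$ for all $i$.

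For large $n$, a qualifying codeword leaves at least $\ell$ calibration points unmarked, so $\bar Q\le\eta$. The $\lfloor\beta m\rfloor$ marked test points have scores at least $1-\eta$. With probability tending to $1$, this exceeds $\Phi(\Phi^{-1}(\eta+\gamma)+M)$, and none of them is covered.

To obtain $\beta=\alpha+c\sqrt\pi$, take $q=\alpha$ and use $\mathrm{kl}(\beta\|\alpha)\le(\beta-\alpha)^2/(\alpha(1-\alpha))$. To obtain $\beta=1$, fix $q$ with $\log(1/q)<R_1$. Then (3) holds at $\pi=1$, and by continuity for all nearby $\pi$.

**Part (b).** Take $a=q=1/2$ and $b=1/2+h$, where $h=r\sqrt\pi/(4\sqrt{1+r^2})$. This is admissible because $\pi\,\mathrm{kl}(b\|1/2)\le4\pi h^2<R_\pi$. For $\alpha'<\alpha$ and small $\theta>0$, define

$$f_i(z)=\mathbb I\Big\{u_{\hat w,i}\,z_i>-\Phi^{-1}\big(\alpha'+\theta(2F_{\hat w,i}-1)\big)\Big\},\qquad\hat w=\hat w(z).$$

We may replace $\hat w$ by $w$ at a cost of $o(1)$. Given $A$, the scores are then independent Bernoulli variables. Their means are $\alpha'\pm\theta$ at calibration points and $T(\alpha'\pm\theta)$ at test points.

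The fraction of calibration scores equal to $1$ tends to $\alpha'<\alpha$, so $Q=0$ with probability tending to $1$. The miscoverage therefore tends to

$$(\tfrac12+h)T(\alpha'+\theta)+(\tfrac12-h)T(\alpha'-\theta)\ \ge\ T(\alpha')+2h\theta\min T'-\tfrac12\theta^2\max|T''| .$$

Here the extrema are over $[\alpha/2,(1+\alpha)/2]$, and we require $\alpha'\pm\theta$ to lie in this interval. Choose $\theta=c_1h$ with $c_1=c_1(r,\alpha)$ small. The last two terms then sum to at least $2c\pi$ for some $c(r,\alpha)>0$. Finally, take $\alpha'$ close enough to $\alpha$ that $T(\alpha')\ge T(\alpha)-c\pi$.

Both constructions can be made permutation-equivariant. Place the $x_i$ so far apart that the noisy inputs remain in order with probability tending to $1$, and let the model read each index from its rank. ∎
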